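# Local adaptivity without a logarithm in an arbitrary metric space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is observed with Gaussian errors at $n$ points of a metric space. An oracle who knows its local smoothness averages, at each point, the best number of nearest neighbours. Imitating this oracle at a prescribed point is known to cost a factor $\sqrt{\ln n}$.

We construct an estimator which loses more than a factor $u$ on at most a fraction $2e^{-u^2/C}$ of the points. In particular, its locally normalized $L_p$-risk is bounded. The constant depends only on $p$, and nothing is assumed about the space, the design or the function. The normalized risk is also bounded for prediction at a new random point.

Smoothness is measured here on a fixed multiple of the local bandwidth. If this multiple is less than 2, the full factor $\sqrt{\ln n}$ returns, even on average. The Gaussian form of the tail cannot be improved.

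## 1. Introduction

Let $t_1,\dots,t_n$ be points of a metric space $(\mathcal X,\rho)$. We observe

$$Y_x=f(t_x)+\sigma\xi_x,\qquad x=1,\dots,n, \tag{1.1}$$

where the $\xi_x$ are independent standard normal variables and $\sigma>0$ is known. The smoothness of $f$, the density of the design and its dimension may all change from place to place, and the right amount of averaging changes with them. How much is lost when that amount must be learned from the data?

At one prescribed point the loss is a power of $\ln n$ (Lepskii, 1990; Brown and Low, 1996). Pointwise bandwidth selectors accordingly come with a logarithm at every point. This is so for regular designs (Lepski, Mammen and Spokoiny, 1997; Goldenshluger and Nemirovski, 1997), degenerate designs (Gaïffas, 2005) and metric spaces (Kpotufe and Garg, 2013). The same holds for the locally weighted uniform bounds of Gach, Nickl and Spokoiny (2013) and Ročková and Rousseau (2021).

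Lepskii and Spokoiny (1994) proposed another criterion: divide the error at each point by the rate appropriate to that point, and then integrate. On an interval they obtained a bounded risk with no logarithm. For this they needed the smoothness to be read on neighbourhoods of one common length, the *resolution level*, which has the order of the largest bandwidth in use. Cai and Low (2005) also remove the logarithm by averaging over a sufficiently large neighbourhood. Both results concern Hölder classes on the line under a uniform design.

We show that adaptation in this sense is free in every metric space, for every design and every function. No common resolution level is needed. Each point uses a neighbourhood proportional to its own bandwidth, so a Hölder exponent and constant that vary arbitrarily from point to point are allowed. The bound contains no dimension, doubling constant or covering number. To our knowledge, no such bound was available for arbitrary designs even in the plane. By contrast, the usual nearest neighbour rule needs conditions on the space or the distribution merely to be consistent (Cérou and Guyader, 2006; see also Györfi, Pestov, Walk and Weiss, 2026).

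The idea is as follows. The logarithm is paid at a point whose small window differs from its large window by slightly too little to be noticed. If many points are in this position, their large windows overlap, and the differences can be noticed together. To turn this into a proof we replace nearest neighbour sets by *balanced windows*, which spread the use of the observations evenly in any metric space. A count of overlaps then treats all scales at once.

Several ingredients come from earlier work.

- Comparing estimates across scales is Lepskii's method, and choosing the largest window that passes a test of fit appears in Spokoiny (1998).
- Pooling weak differences in a sum of squares is the principle of block thresholding (Cai, 1999).
- Our windows start from a Vitali selection, of the kind used in clustering with a minimal cluster size (Aggarwal et al., 2006).
- The count of overlaps is an $L_2$ argument in the manner of Córdoba (1977).

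Section 2 contains the definitions, the theorems and the estimator. Section 3 contains the proofs, and Section 4 states what remains open.

## 2. Definitions and main results

### 2.1. Local smoothness characteristics

Put $V=\{1,\dots,n\}$, and write $\rho(x,y)$ and $f(x)$ for $\rho(t_x,t_y)$ and $f(t_x)$. Design points may coincide. Let $B(x,h)=\{y\in V:\rho(x,y)\le h\}$.

**Definition 1.** For $1\le m\le n$ and $\delta\ge0$, the *bandwidth* and the *local modulus* at $x$ are

$$h_m(x)=\min\{h\ge0:|B(x,h)|\ge m\},\qquad \omega_f(x,\delta)=\max_{y\in B(x,\delta)}|f(y)-f(x)|.$$

**Definition 2.** For a *locality factor* $\kappa\ge1$, the *ideal accuracy* at $x$ is

$$\varphi_f(x)=\varphi_f(x,\kappa)=\min_{1\le m\le n}\Big\{\omega_f\big(x,\kappa h_m(x)\big)+\frac{\sigma}{\sqrt m}\Big\}.$$

For $\kappa=1$ this is the usual bias–variance bound for the mean of the $m$ nearest observations, optimized at each point separately.

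**Example 1.** Suppose that $|f(y)-f(x)|\le L\rho(x,y)^\beta$ for all $y$, where $L>0$ and $\beta\in(0,1]$ may depend on $x$. Then

$$\varphi_f(x,\kappa)\le\kappa\psi(x),\qquad \psi(x)=\min_m\big\{Lh_m(x)^\beta+\sigma/\sqrt m\big\}.$$

On a uniform grid in $[0,1]$, with $L,\beta,\sigma$ fixed, $\psi$ has order $n^{-\beta/(2\beta+1)}$.

For any design, $\psi(x)$ is the order of the minimax error at $x$ when $L$ and $\beta$ are *known*. Indeed, both $0$ and $g=(\psi(x)/2-L\rho(x,\cdot)^\beta)_+$ satisfy the condition. If $g$ is nonzero at $m$ points, then $Lh_m(x)^\beta<\psi(x)/2$, and hence $\sigma/\sqrt m\ge\psi(x)/2$. Thus $\sum_yg(y)^2\le\sigma^2$, and the two functions cannot be reliably distinguished.

**Example 2.** Suppose that $|B(x,2h)|\le D|B(x,h)|$ for all $x$ and $h$. Then $\varphi_f(x,2^r)\le D^{r/2}\varphi_f(x,1)$ for integers $r\ge0$. For such designs the choice of $\kappa$ affects only constants, whatever $f$ is.

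### 2.2. The estimation problem

Fix $1\le p<\infty$.

**Definition 3.** The *price* paid at $x$ by an estimator $\tilde f$ in the model (1.1) is

$$\pi_f(x)=\frac{\big(E_f|\tilde f(x)-f(x)|^p\big)^{1/p}}{\varphi_f(x,\kappa)}.$$

The counterpart of the risk of Lepskii and Spokoiny is $\sup_f n^{-1}\sum_x\pi_f(x)^p$. Our supremum is over all functions.

Below, $c$ is a positive absolute constant, and $C$ depends only on $p$. Their values may change from line to line.

### 2.3. Main results

We begin with two limitations that apply to all estimators.

**Theorem 1.** *Let $\kappa<2$ and $n\ge4$. There is a design of $n$ points in $\ell_1$ on which every estimator satisfies*

$$\sup_f\frac1n\sum_{x\in V}\pi_f(x)\ge c\sqrt{\ln n}.$$

**Theorem 2.** *Let $1\le m<n$. There is a design of $n$ points on the line with the following property. For every $\kappa$ and every estimator, some function $f$ has*

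$$\big|\{x:\pi_f(x)\ge c\sqrt{\ln(n/m)}\}\big|\ge m/2.$$

So a bound valid for all designs needs $\kappa\ge2$, and at best the price has a Gaussian tail over the points. Our main result attains this tail.

**Theorem 3.** *Let $\kappa=510$, and let $\hat f$ be the estimator of Section 2.4. For every metric space, every design, every $\sigma>0$ and every function $f$,*

$$\frac1n\sum_{x\in V}\exp\big\{\pi_f(x)^2/C\big\}\le2. \tag{2.1}$$

**Corollary.** *Under the same conditions,*

$$E_f\,\frac1n\sum_{x\in V}\left|\frac{\hat f(x)-f(x)}{\varphi_f(x)}\right|^p\le C,\qquad \max_x\pi_f(x)\le C\sqrt{\ln 2n}.$$

*Moreover, for every $p'>p$,*

$$\Big(E_f\,\frac1n\sum_x|\hat f(x)-f(x)|^p\Big)^{1/p}\le C(p,p')\Big(\frac1n\sum_x\varphi_f(x)^{p'}\Big)^{1/p'}.$$

Indeed, (2.1) bounds all moments of $\pi_f$ over $V$, and it bounds each single summand by $2n$. The last assertion then follows from Hölder's inequality. By Example 1, $\varphi_f$ may be replaced throughout by the pointwise minimax rate $\psi$.

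The last theorem concerns a point at which no response is observed. Let $\mathcal X$ be separable and $f$ Borel. Let $X_0,\dots,X_n$ be exchangeable random points, for instance an i.i.d. sample, independent of the errors. Responses (1.1) are observed at $X_1,\dots,X_n$. Let $h_m^\circ$ be the distance from $X_0$ to the $m$-th nearest of these points, and put

$$\varphi^\circ=\min_{1\le m\le n}\Big\{\max_{i:\ \rho(X_0,X_i)\le510h_m^\circ}|f(X_i)-f(X_0)|+\frac\sigma{\sqrt m}\Big\}.$$

**Theorem 4.** *There is a randomized predictor $\hat f^\circ$, which does not use the law of the design, such that for every such law and every $f$*

$$E\left|\frac{\hat f^\circ(X_0)-f(X_0)}{\varphi^\circ}\right|^p\le C.$$

### 2.4. Construction of the estimator

In a general metric space, one observation can be a near neighbour of all the others. The following windows avoid this.

**Lemma 1 (balanced windows).** *For each $1\le m\le n$ there are sets $A(x)\subset V$, $x\in V$, depending only on the design, such that:*

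1. *$x\in A(x)$, $|A(x)|=m$ and $\operatorname{diam}A(x)\le6h_m(x)$;*
2. *each point belongs to $A(x)$ for at most $3m$ values of $x$;*
3. *if $U\subset V$, $|U|\ge m$ and $\operatorname{diam}U\le D$, then at most $m$ points $x$ have both $h_m(x)>7D$ and $A(x)\cap U\ne\emptyset$.*

For nearest neighbour sets in Euclidean space, the analogue of property 2 is the lemma of Stone (1977), whose constant is exponential in the dimension. Property 3 is what allows us to treat all scales together.

Let $J=\lfloor\log_4n\rfloor$. For a *level* $j\in\{0,\dots,J\}$, let $A_j(x)$ be the windows for $m=4^j$. For $v\in\mathbb R^V$ put

$$R_j(x)=h_{4^j}(x),\qquad \bar v_j(x)=4^{-j}\sum_{z\in A_j(x)}v(z).$$

For $x\in V$ and $0\le i<j\le J$, define a family $\mathcal T(x,j,i)$ of $j-i+1$ seminorms on $\mathbb R^V$. One of them is *individual*:

$$T(v)=2^i\,|\bar v_i(x)-\bar v_j(x)|. \tag{2.2}$$

The others are *collective*, one for each $l$ with $i<l\le j$:

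$$T(v)^2=\sum_{y:\ R_l(y)\le42R_j(x)}\frac{|A_j(x)\cap A_l(y)|}{4^l}\,\big(\bar v_i(y)-\bar v_l(y)\big)^2. \tag{2.3}$$

Let $s(T)=(E\,T(\xi)^2)^{1/2}$, which is a known number, and let $\lambda=30\sqrt{p+2}$. Level $j$ is *accepted at $x$* if

$$T(Y)\le\sigma\big(s(T)+\lambda\sqrt{j-i}\big)\qquad\text{for all } i<j\text{ and all } T\in\mathcal T(x,j,i). \tag{2.4}$$

Level $0$ is always accepted. Let $\hat\jmath(x)$ be the largest accepted level, and set

$$\hat f(x)=\bar Y_{\hat\jmath(x)}(x).$$

The estimator is computed in polynomial time from the responses and the matrix of distances.

## 3. Proofs of the theorems

### 3.1. Proof of Theorem 1

We use a form of the two-point argument of Lepskii (1990) and Brown and Low (1996).

**Lemma 2.** *Let $M>m$, $t=(\frac12\ln(M/m))^{1/2}$ and $\Delta=\sigma t/\sqrt m$. Suppose that $f_1-f_0$ equals $\Delta$ on a set of $m$ points containing $x$ and vanishes elsewhere. Suppose also that $\varphi_{f_0}(x)\le\sigma/\sqrt M$ and $\varphi_{f_1}(x)\le\sigma/\sqrt m$. Then every estimator has*

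$$\max\{\pi_{f_0}(x),\pi_{f_1}(x)\}\ge t/8.$$

*Proof.* Let $G=\{|\tilde f(x)-f_0(x)|\ge\Delta/2\}$. If $\pi_{f_0}(x)<t/8$, Markov's inequality gives $P_{f_0}(G)\le\frac14\sqrt{m/M}$. Under $P_{f_0}$ the likelihood ratio has second moment $e^{t^2}=\sqrt{M/m}$. The Cauchy–Schwarz inequality gives $P_{f_1}(G)\le1/2$. Hence $E_{f_1}|\tilde f(x)-f_1(x)|\ge\Delta/4$, and so $\pi_{f_1}(x)\ge t/4$. □

Place $\lceil n/2\rceil$ design points at the origin of $\ell_1$. Place the others at distinct basis vectors, and call them leaves. Consider the functions that vanish at the origin and take values in $\{0,\Delta\}$ at the leaves, where $\Delta$ corresponds to $m=1$ and $M=n/2$.

Two leaves are at distance $2>\kappa$. A leaf with $f(x)=0$ therefore has $\varphi_f(x)\le\sigma/\sqrt M$, whatever the values at the other leaves. Also $\varphi_f(x)\le\sigma$ always.

Thus Lemma 2 applies at each leaf when the other values are held fixed. Averaged over all these functions, the price at each leaf is at least $t/16$. Summing over the leaves proves the theorem. □

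### 3.2. Proof of Theorem 2

Place $m$ points at $0$ and $n-m$ points at $1$. Take $M=n$ and $f_0=0$, and let $f_1$ equal $\Delta$ at $0$ and vanish at $1$. Lemma 2 applies at each of the first $m$ points. So one of the two functions has price at least $t/8$ at half or more of these points. □

The upper bounds need Lemma 1 and some properties of the test statistics, which we prove first.

### 3.3. Proof of Lemma 1

Write $h=h_m$, and order $V$ so that $h$ is nondecreasing. All ties and free choices are resolved by the indices.

*Hubs.* Scan $V$ in this order. Declare $x$ a *hub* unless an earlier hub lies in $B(x,2h(x))$. Every $x$ then has a hub $c_0(x)$ with

$$\rho(x,c_0(x))\le2h(x),\qquad h(c_0(x))\le h(x).$$

Distinct hubs $a,a'$ satisfy

$$\rho(a,a')>2\max\{h(a),h(a')\}. \tag{3.1}$$

For each hub $a$, choose a *core* of $m$ points in $B(a,h(a))$. By (3.1), the cores are disjoint.

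If $z$ lies in the core of $a$, then

$$h(z)\le2h(a),\qquad h(a)\le2h(z). \tag{3.2}$$

The first inequality holds because the core lies in $B(z,2h(a))$. The second is clear if $c_0(z)=a$. Otherwise it follows from $2h(a)<\rho(a,c_0(z))\le h(a)+2h(z)$.

*Assignment.* Now scan $V$ in the reverse order. If a hub already assigned to some point lies in $B(c_0(x),h(x))$, assign such a hub to $x$. Otherwise assign $c_0(x)$. Denote the assigned hub by $a(x)$. Then

$$\rho(x,a(x))\le3h(x),\qquad h(a(x))\le h(x). \tag{3.3}$$

When $a(x)\ne c_0(x)$, the second inequality follows from (3.1). Furthermore,

$$a(x)\ne a(y)\quad\Longrightarrow\quad\rho(a(x),a(y))>\min\{h(x),h(y)\}. \tag{3.4}$$

To see this, suppose that $a(x)$ came into use later than $a(y)$, and was first assigned to $x'$. Then $a(x)=c_0(x')$ and $\rho(a(x),a(y))>h(x')\ge h(x)$.

*Windows.* For each hub $a$, form a list. It begins with the core of $a$ and continues with the points outside this core that are assigned to $a$, in the original order.

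If $x$ lies in the core of $a(x)$, let $A(x)$ be that core. Otherwise let $A(x)$ consist of the $m$ consecutive entries of the list of $a(x)$ that end with $x$.

By (3.3), every point of $A(x)$ lies within $3h(x)$ of $a(x)$. This gives property 1.

A point is a core entry of at most one list, where it lies in at most $2m$ windows. It is a non-core entry of at most one list, where it lies in at most $m$ windows. This gives property 2.

For property 3, note that by (3.2) and (3.3) every entry $z$ of the list of $a$ satisfies

$$\rho(z,a)\le3h(z),\qquad h(a)\le2h(z).$$

Every $z\in U$ has $h(z)\le D$. So if $A(x)$ meets $U$, then $a(x)$ is within $3D$ of $U$, and $h(a(x))\le2D$. Two such hubs are at distance at most $7D$. By (3.4), all the points counted in property 3 have the same hub.

By (3.2), the core entries of its list have $h\le4D$. The entries with $h>7D$ therefore form a final segment of the list, disjoint from the core and from $U$. Only the first $m-1$ entries of this segment have windows that extend outside it. □

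### 3.4. Properties of the statistics

**Lemma 3.** *Each $T\in\mathcal T(x,j,i)$ vanishes on constants and depends only on the coordinates in $B(x,510R_j(x))$. Moreover,*

$$T(v)\le4\min\big\{\|v\|_2,\ 2^j\|v\|_\infty,\ 2^{-i}\|v\|_1\big\},\qquad s(T)\le2\cdot2^{j-i}. \tag{3.5}$$

*The individual statistic has $s(T)\le2$.*

*Proof.* For (2.2), all assertions follow directly from property 1. Consider (2.3), and denote its weights by $w(y)$.

If $w(y)>0$, then $\rho(x,y)\le6R_j(x)+6R_l(y)$. Both windows of $y$ lie within $6R_l(y)$ of $y$. Since $6+12\cdot42=510$, the assertion on coordinates follows.

We have $w\le1$, and property 2 gives $\sum_yw(y)\le3\cdot4^j$. Hence $T(v)\le2\sqrt3\,2^j\|v\|_\infty$.

Jensen's inequality and property 2 give $\sum_y\bar v_r(y)^2\le3\|v\|_2^2$ at every level $r$. Hence $T(v)\le2\sqrt3\,\|v\|_2$.

For a coordinate vector $e_z$, the same sum is at most $3\cdot4^{-r}$. So $T(e_z)\le\sqrt3\,(2^{-i}+2^{-l})$, and the triangle inequality gives the bound in terms of $\|v\|_1$.

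Finally, $\bar\xi_i(y)$ and $\bar\xi_l(y)$ have nonnegative covariance. Therefore

$$s(T)^2\le3\cdot4^j(4^{-i}+4^{-l})\le4\cdot4^{j-i}.\qquad\square$$

We also use two standard facts (Boucheron, Lugosi and Massart, 2013, Chapters 3 and 5). If $F$ is $L$-Lipschitz for the Euclidean norm, then for $u\ge0$

$$\operatorname{Var}F(\xi)\le L^2,\qquad P\{F(\xi)-EF(\xi)>u\}\le e^{-u^2/(2L^2)}. \tag{3.6}$$

### 3.5. Proof of Theorem 3

By scaling, assume $\sigma=1$. Fix $f$ and define the *ideal level*

$$q(x)=\max\{0\le j\le J:\ \omega_f(x,510R_j(x))\le2^{-j}\}.$$

Level $0$ qualifies, because $R_0(x)=0$. We have

$$\varphi_f(x)\ge2^{-q(x)-1}. \tag{3.7}$$

Indeed, for $m<4^{q(x)+1}$ the second term in Definition 2 exceeds this bound. For the remaining $m$ the first term does. By property 1 we also have

$$|\bar f_j(x)-f(x)|\le2^{-q(x)}\qquad\text{for } j\le q(x). \tag{3.8}$$

We first identify the points at which oversmoothing can go unnoticed. This part of the proof is deterministic.

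For $k\ge1$ let

$$S_k=\big\{x:\ q(x)+k\le J,\ \ |\bar f_{q(x)}(x)-\bar f_{q(x)+k}(x)|>2^{-q(x)}\big\}.$$

With $k$ fixed and $x,y\in S_k$, write

$$\ell(x)=q(x)+k,\qquad W(x)=A_{\ell(x)}(x),\qquad R(x)=R_{\ell(x)}(x),$$

$$K(x,y)=\frac{|W(x)\cap W(y)|}{|W(x)|\,|W(y)|}.$$

For $l\le\ell(x)$ put

$$\theta_l(x)=\sum_{y\in S_k:\ \ell(y)=l,\ R(y)\le42R(x)}K(x,y).$$

Call $x\in S_k$ *hidden at depth $k$* if

$$\theta_l(x)\le2^{-(\ell(x)-l+k)/2}\qquad\text{for all } l\le\ell(x).$$

Let $H_k$ be the set of these points. Let $k_f(x)$ be the largest $k$ with $x\in H_k$, or $0$ if there is none.

**Lemma 4.** $|H_k|\le10\,k\,2^{-k/2}\,n$.

*Proof.* Split $H_k$ according to the residue of $\ell(x)$ modulo $k$, and let $H$ be one of the $k$ parts. The function $g=\sum_{x\in H}\mathbf 1_{W(x)}/|W(x)|$ has total sum $|H|$. By the Cauchy–Schwarz inequality,

$$\frac{|H|^2}n\le\sum_zg(z)^2=\sum_{x,y\in H}K(x,y)\le2\sum_{x\in H}\ \sum_{y\in H,\ y\preceq x}K(x,y). \tag{3.9}$$

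Here $y\preceq x$ means that either $\ell(y)<\ell(x)$, or $\ell(y)=\ell(x)$ and $R(y)\le R(x)$.

Fix $x\in H$. Since $x$ is hidden, the terms with $R(y)\le42R(x)$ contribute at most

$$\sum_{l\le\ell(x)}\theta_l(x)\le4\cdot2^{-k/2}.$$

Each remaining term has $\ell(y)<\ell(x)$, and hence $\ell(y)\le\ell(x)-k$. Apply property 3 at level $l=\ell(y)$, with $U=W(x)$ and $D=6R(x)$. It shows that at most $4^l$ of the remaining terms at this level are nonzero. Each is at most $4^{-\ell(x)}$. Their total over all levels is therefore at most $\frac43\,4^{-k}\le2^{-k/2}$.

So (3.9) gives $|H|\le10\cdot2^{-k/2}n$. □

The next lemma bounds the risk at one point. It allows a shift $b$ in the response at that point, which is needed only for Theorem 4. Write $[Z]_p=(E|Z|^p)^{1/p}$.

**Lemma 5.** *Fix $x\in V$ and $b\in\mathbb R$, and let $Y=f+be_x+\xi$. Then*

$$[\hat f(x)-f(x)]_p\le C\sqrt{1+k_f(x)}\,\big(2^{-q(x)}+|b|\big).$$

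*Proof.* Write $q=q(x)$, $\hat\jmath=\hat\jmath(x)$ and $\zeta_j=2^j\bar\xi_j(x)$. Each $\zeta_j$ is standard normal. We treat the events $\{\hat\jmath<q\}$ and $\{\hat\jmath\ge q\}$ separately.

*The event $\hat\jmath<q$.* By (3.8), the error on this event is at most

$$2^{-q}+|b|+2^{-\hat\jmath}|\zeta_{\hat\jmath}|.$$

If $|b|>1$, it suffices to note that $[\sum_j2^{-j}|\zeta_j|]_p\le C$. So let $|b|\le1$. We claim that

$$P(\hat\jmath\le q-k)\le2\cdot4^{-(p+1)k},\qquad 1\le k\le q. \tag{3.10}$$

Let $j\le q$ and $T\in\mathcal T(x,j,i)$. Lemma 3 gives

$$T(f+be_x)\le4\cdot2^j\,2^{-q}+4\le8.$$

Since $\lambda\ge16$, a violation of (2.4) by $T$ implies

$$T(\xi)-s(T)>\tfrac\lambda2\sqrt{j-i}.$$

If $\hat\jmath\le q-k$, then all the levels $q-k+1,\dots,q$ are rejected. Start from $j_0=q$. Choose a violated statistic $T_1\in\mathcal T(x,j_0,j_1)$, then a violated statistic $T_2\in\mathcal T(x,j_1,j_2)$, and continue until a level at most $q-k$ is reached. Put

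$$d_r=j_{r-1}-j_r\ge1,\qquad d=\sum_rd_r\ge k,\qquad F=\sum_r\sqrt{d_r}\,T_r.$$

Since $ET_r(\xi)\le s(T_r)$, this chain satisfies

$$F(\xi)-EF(\xi)>\lambda d/2, \tag{3.11}$$

where the expectation is computed with the chain held fixed.

We bound the probability of (3.11) for a fixed chain. Given $v$, choose vectors $g_r$ with $\langle g_r,v\rangle=T_r(v)$ and $|\langle g_r,\cdot\rangle|\le T_r(\cdot)$. By (3.5),

$$\|g_r\|_2\le4,\qquad\|g_r\|_1\le4\cdot2^{j_{r-1}},\qquad\|g_r\|_\infty\le4\cdot2^{-j_r}.$$

For $r<r'$ it follows that

$$|\langle g_r,g_{r'}\rangle|\le\|g_r\|_\infty\|g_{r'}\|_1\le16\cdot2^{-(r'-r-1)}.$$

The Gram matrix of the $g_r$ thus has absolute row sums at most $80$. Consequently

$$F(v)\le\Big\|\sum_r\sqrt{d_r}\,g_r\Big\|_2\,\|v\|_2\le\sqrt{80d}\,\|v\|_2.$$

Since $F$ is a seminorm, it is $\sqrt{80d}$-Lipschitz. By (3.6), the event (3.11) has probability at most

$$e^{-\lambda^2d/640}\le4^{-(p+2)d}.$$

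There are at most $2^d$ sequences $(d_r)$ with sum $d$. For each of them there are $\prod_r(d_r+1)\le2^d$ choices of statistics. Summing over all chains with $d\ge k$ proves (3.10).

The Cauchy–Schwarz inequality now gives

$$\big[2^{-\hat\jmath}\zeta_{\hat\jmath}\mathbf 1\{\hat\jmath<q\}\big]_p\le C\sum_{k\ge1}2^{k-q}\,4^{-(p+1)k/(2p)}\le C\,2^{-q}.$$

*The event $\hat\jmath\ge q$.* Let $\hat\jmath=q+k$. If $k=0$ or $x\notin S_k$, then by (3.8) the error is at most

$$|b|+2^{-q}\big(2+2^{-k}|\zeta_{q+k}|\big).$$

If $x\in S_k$, we use the individual statistic with $i=q$, which satisfies (2.4) at level $\hat\jmath$. It bounds the error by

$$|b|+2^{-q}\big(3+|\zeta_q|+\lambda\sqrt k\big).$$

Since $[\sum_{k\ge0}2^{-k}|\zeta_{q+k}|]_p\le C$, it remains to bound

$$Z=2^{-q}\sum_{k\ge1}\sqrt k\ \mathbf 1\{\hat\jmath=q+k,\ x\in S_k\}.$$

At most one term of this sum is nonzero. The terms with $k\le k_f(x)$ contribute at most $2^{-q}\sqrt{k_f(x)}$. The terms with $2^{k/2}\le40|b|$ contribute at most $40|b|$. For every other $k$ with $x\in S_k$, we show that

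$$P(\text{level } q+k\text{ is accepted at } x)\le C\,2^{-k}. \tag{3.12}$$

This will finish the proof, because $\sum_kk^{p/2}2^{-k}<\infty$.

Put $j=q+k$. Since $k>k_f(x)$, the point $x$ is not hidden at depth $k$. So there is a level $l\le j$ with

$$\theta_l(x)>2^{-d/2},\qquad d=j-l+k\ge k.$$

Every $y$ counted in $\theta_l(x)$ has ideal level $i=l-k$. In particular $i\ge0$ and $j-i=d$. Let $T\in\mathcal T(x,j,i)$ be the collective statistic with index $l$. Each of these $y$ has weight $4^jK(x,y)$ in (2.3), and belongs to $S_k$. Therefore

$$T(f)^2\ge4^j\,\theta_l(x)\,4^{-i}>2^{3d/2}.$$

Let $Y^0=f+\xi$ and $s=s(T)\le2\cdot2^d$. Since $T^2$ is a quadratic form,

$$E\,T(Y^0)^2=T(f)^2+s^2.$$

By (3.5) and (3.6), $\operatorname{Var}T(Y^0)\le16$. Using $\sqrt{s^2+a^2}\ge s+a^2/(2s+a)$ with $a=2^{3d/4}$, we obtain

$$E\,T(Y^0)\ge\sqrt{s^2+2^{3d/2}}-4\ge s+\tfrac15\,2^{d/2}-4.$$

On the other hand, acceptance of level $j$ implies

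$$T(Y^0)\le s+\lambda\sqrt d+4|b|\le s+\lambda\sqrt d+\tfrac1{10}\,2^{d/2}.$$

Once $d$ exceeds a constant depending on $p$, acceptance thus forces $T(Y^0)$ below its mean by at least $2^{d/2}/20$. By Chebyshev's inequality, this has probability at most $C2^{-d}\le C2^{-k}$. For smaller $d$, the bound holds after increasing $C$. This proves (3.12). □

We can now complete the proof of the theorem. Lemma 5 with $b=0$, together with (3.7), gives

$$\pi_f(x)^2\le C\,(1+k_f(x)).$$

Lemma 4 gives

$$\frac1n\sum_xe^{k_f(x)/4}\le1+10\sum_{k\ge1}k\,2^{-k/2}e^{k/4}. \tag{3.13}$$

The right-hand side is a finite absolute constant, since $e^{1/4}<\sqrt2$. Hence the left-hand side of (2.1) is bounded by an absolute constant for a suitable $C$. By Jensen's inequality, a further increase of $C$ makes it at most $2$. □

### 3.6. Proof of Theorem 4

Let $X_\nu$, $\nu\ge1$, be a nearest neighbour of $X_0$. Generate independent standard normal variables $\eta_1,\dots,\eta_n$, and set

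$$Y_i'=Y_i+\sigma\eta_i\quad(1\le i\le n),\qquad Y_0'=Y_\nu-\sigma\eta_\nu.$$

Given the design, these $n+1$ variables are independent and normal, with variance $2\sigma^2$. Their vector of means is $f+be_0$, where

$$b=f(X_\nu)-f(X_0),\qquad |b|\le\varphi^\circ.$$

Relabel the $n+1$ points by an independent uniform permutation. Apply the estimator of Section 2.4 to $Y'$ with noise level $\sqrt2\,\sigma$. Let $\hat f^\circ(X_0)$ be its value at the label $I$ given to $X_0$.

In this enlarged problem, the ideal accuracy at $I$ is at most $\sqrt2\,\varphi^\circ$. Condition on the design and the permutation. After rescaling, Lemma 5 and (3.7) bound the conditional $p$-th moment of $|\hat f^\circ(X_0)-f(X_0)|/\varphi^\circ$ by

$$C\,(1+k_f(I))^{p/2}.$$

The function $k_f$ depends only on $f$, $\sigma$ and the relabelled design. By exchangeability, $I$ is uniform and independent of the relabelled design. So (3.13) bounds the expectation by $C$. □

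## 4. Further questions

Three matters are not settled here.

First, Theorems 1 and 3 place the critical locality factor for arbitrary metric spaces between $2$ and $510$. We have not determined its value.

Second, our oracle fits constants, as is natural in a general metric space. It therefore exploits Hölder smoothness up to order one, whereas Lepskii and Spokoiny allow any fixed order on the interval. Higher orders under an arbitrary Euclidean design would require a version of Lemma 1 with weights that reproduce polynomials.

Third, the centering $s(T)$ uses the exact variance of the errors. We do not know whether the result survives when the variances are unknown and unequal.
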